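# The Price of Adapting to Endogeneity in Nonparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric least squares (NP-OLS) is precise but biased under endogeneity, while nonparametric instrumental variables (NPIV) estimation is robust but slow. Xie (2026) combined the two and attained the minimax rate at each magnitude of endogeneity up to a logarithmic factor. We remove that factor with a new data-driven estimator, for Sobolev classes and under link, sieve, moment and smoothness conditions no stronger than those used in Xie's proof. Under one further smoothing condition on the first stage, we determine the minimax risk up to a factor $1+o(1)$ for every bound on endogeneity. We then study the price of adaptation, the smallest worst-case ratio to this risk achievable without knowing the bound. The price tends to one under mild ill-posedness of degree less than half the dimension of the regressor. For all other mild degrees it is asymptotically above one and at most two. Under severe ill-posedness it tends to exactly four. These constants refer to classes with a common smoothness radius and a common variance bound for the structural and reduced forms. One estimator attains all three upper bounds.

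**Keywords:** Endogeneity, Nonparametric instrumental variables, Sharp adaptation, Asymptotic minimax risk.

**JEL classification codes:** C13, C14, C26.

## 1 Introduction

Instruments identify a structural function when its argument is endogenous (Newey and Powell, 2003). Recovering the function is an ill-posed problem, and the best possible rates are slow (Hall and Horowitz, 2005; Chen and Reiss, 2011). A regression that ignores the instrument is far more precise, and it is the better choice if endogeneity is small. The researcher rarely knows whether it is.

Xie (2026) measures endogeneity by the squared distance $\rho$ between the regression function and the structural function. That paper proves a minimax lower bound of order $r_{\rm OLS}+\min\{\rho,r_{\rm IV}\}$, where $r_{\rm OLS}$ and $r_{\rm IV}$ are the NP-OLS and NPIV rates. Its main result, Theorem 5.1, attains this order without knowledge of $\rho$, apart from a power of $\log n$ under mild ill-posedness. Leading constants are left aside. This suggests that adaptation may be costly under mild ill-posedness and free under severe ill-posedness. We show that the comparison runs the other way.

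Our first result gives the minimax risk, with its leading constant, for every bound on endogeneity. It covers the two transitions $\rho\asymp r_{\rm OLS}$ and $\rho\asymp r_{\rm IV}$. We work with Sobolev classes of sufficient smoothness and a two-sided link condition. For lower bounds we also assume that some iterate of the first stage maps square-integrable functions to bounded ones.

Our second result is an estimator that attains the order $r_{\rm OLS}+\min\{\rho,r_{\rm IV}\}$ with no logarithm. It does not use $\rho$, the smoothness, the noise level or the law of the regressor and instrument.

Our third result concerns the constant. Let $d_x$ be the dimension of the regressor and $\varsigma$ the degree of ill-posedness. A single estimator can be asymptotically minimax at every $\rho$ if and only if the problem is mildly ill-posed with $\varsigma<d_x/2$, and ours then is. For mild ill-posedness with $\varsigma\ge d_x/2$, ours loses at most a factor two, and only when $\rho\asymp r_{\rm OLS}$. We do not determine the best factor in that case. Under severe ill-posedness, every estimator that achieves the NP-OLS rate under exogeneity has at least four times the minimax risk, asymptotically, when endogeneity is unrestricted. Ours pays exactly that factor.

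**Related literature.** The closest work is Xie (2026). We take from it the framework, the Gaussian submodel of Lemma A.2, and the idea of correcting NP-OLS only when the estimated gain exceeds an inflated noise level. The common NPIV pilot goes back to Horowitz (2014). For NPIV alone, adaptive $L^2$ rates without logarithms are known under other conditions: see Johannes and Schwarz (2010) for known eigenfunctions and Asin and Johannes (2016) for unknown ones. Chen, Christensen, and Kankanala (2025) treat sup-norm loss, and Tan and Syrgkanis (2026) treat source conditions. These papers concern rates and do not adapt to endogeneity.

Our criterion is the adaptation regret of Armstrong, Kline, and Sun (2025), who study a scalar parameter in the tradition of Bickel (1984). Chen, Zhang, and Ye (2021) give adaptive rates for combining an experiment with confounded data.

Several tools are classical. Gaussian priors for sharp lower bounds are due to Pinsker (1980). Weakly geometric blocks are used for known diagonal operators by Cavalier and Tsybakov (2002). Aggregation on a small validation sample appears in Nemirovski (2000) and Rigollet and Tsybakov (2007). Juditsky and Nemirovski (2018) compute linear estimators over intersections of ellipsoids by semidefinite programming. Our impossibility proofs are changes of measure in the spirit of Brown and Low (1996).

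**Outline.** Section 2 gives the model and Section 3 the criterion. Section 4 determines the minimax risk. Section 5 presents the estimator and the adaptation results, and Section 6 concludes. The proofs are in the appendices.

## 2 Set-up

### 2.1 Setting

The data are $n$ independent copies of $(Y,X,Z)$, with $X\in\mathbb R^{d_x}$ and
$$Y=h(X)+U,\qquad E[U\mid Z]=0.$$
The target is $h$. The regression function is $g(x)=E[Y\mid X=x]$, and $Tf=E[f(X)\mid Z]$. The law of $(X,Z)$ is fixed and unknown.

**Notation.** The norms of $L^2(X)$ and $L^2(Z)$, and operator norms, are written $\|\cdot\|$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$, and $\preceq$ is the order of quadratic forms. We write $a_n\sim b_n$ if $a_n/b_n\to1$ and $a_n\ll b_n$ if $a_n/b_n\to0$. Throughout, $\ell=\log n$ and $\omega=\exp(\sqrt{\log n})$. Thus $\omega=n^{o(1)}$, and $\omega$ dominates every power of $\ell$.

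### 2.2 Sieves and Ill-posedness

The researcher chooses nested spaces $\mathcal H_J\subset L^2(X)$ of dimension $J$ with dense union, and instrument spaces $\mathcal Q_J\subset L^2(Z)$. Let $(\psi_j)$ be an orthonormal basis whose first $J$ elements span $\mathcal H_J$. Let $\Pi_J$ be the projection onto $\mathcal H_J$, and put $f_j=\langle f,\psi_j\rangle$.

**Assumption 2.1.** *There are constants $c,C>0$ such that:*

*(i) $J\le\dim\mathcal Q_J\le CJ$, and for a known $\kappa\ge1/2$, $\|f\|_\infty\le CJ^\kappa\|f\|$ for all $f\in\mathcal H_J\cup\mathcal Q_J$.*

*(ii) $c\sum_j\nu_j^2f_j^2\le\|Tf\|^2\le C\sum_j\nu_j^2f_j^2$ for all $f\in L^2(X)$. Here $\nu_j=j^{-\beta}$ (mild case) or $\nu_j=\exp(-j^\beta/2)$ (severe case), with $\beta=\varsigma/d_x>0$.*

*(iii) $\sup\{\operatorname{dist}(Tf,\mathcal Q_J):f\in\mathcal H_J,\ \|f\|=1\}=o(\nu_J)$.*

These conditions are among those of Xie (2026), where $\kappa\in\{1/2,1\}$. They do not require the $\psi_j$ to be singular functions of $T$. The next condition is used only for lower bounds.

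**Assumption 2.2.** *For some $k\ge1$, $(T^*T)^k$ is bounded from $L^2(X)$ to $L^\infty(X)$.*

**Remark 2.1.** Assumption 2.2 holds if the law of $(X,Z)$ has a bounded density with respect to the product of its marginals. It is automatic in the severe case and when $\beta>\kappa$. Indeed, (ii) gives $\sum_j\nu_j^{-2}(T^*q)_j^2\le C\|q\|^2$, and summing (i) over dyadic blocks bounds $\|T^*q\|_\infty$.

Both assumptions can hold for every mild degree. Take $Z$ uniform on the circle and $X=Z+V$, where $V$ is independent with Fourier coefficients $(1+|k|)^{-\beta}$, and use trigonometric sieves. ■

## 3 Framework and Overview of Results

### 3.1 Framework of Analysis

For smoothness $s$, put $\alpha=s/d_x$ and $\|f\|_\alpha^2=\sum_jj^{2\alpha}f_j^2$. Fix $L,\sigma>0$ and $B\ge2\sigma$. Let $\mathcal F(\rho)$ be the set of laws in the model of Section 2.1 such that
$$\|g\|_\alpha\le L,\qquad\|h\|_\alpha\le L,\qquad\|g-h\|^2\le\rho,\tag{3.1}$$
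$$E[U^2\mid Z]\le\sigma^2,\qquad\operatorname{Var}(Y\mid X)\le\sigma^2,\qquad E[|U|^k\mid X,Z]\le k!B^k\quad(k\ge2).\tag{3.2}$$

**Assumption 3.1.** *$\alpha\ge\kappa+1/2$.*

This is implied by conditions (B.11)–(B.12) of Xie (2026), on which the proof of Theorem 5.1 there relies. The classes in that theorem fix $\|g-h\|^2=\rho$ and allow two radii and two variance bounds. They are contained in $\mathcal F(\rho)$ for suitable $L,\sigma,B$.

For an estimator $\check h$, define
$$R_n(\check h,\rho)=\sup_{\mathcal F(\rho)}E\|\check h-h\|^2,\qquad R_n^*(\rho)=\inf_{\check h}R_n(\check h,\rho).$$
The *price of adaptation* is
$$A_n=\inf_{\check h}\ \sup_{\rho\ge0}\ \frac{R_n(\check h,\rho)}{R_n^*(\rho)}.$$
The estimators in both infima may depend on $s,L,\sigma,B$ and the law of $(X,Z)$.

### 3.2 Overview of Results

Let $J_{\rm OLS}=n^{1/(2\alpha+1)}$. Let $J_{\rm IV}=n^{1/(2\alpha+2\beta+1)}$ in the mild case and $J_{\rm IV}=\ell^{1/\beta}$ in the severe case. The two rates are $r_{\rm OLS}=J_{\rm OLS}^{-2\alpha}$ and $r_{\rm IV}=J_{\rm IV}^{-2\alpha}$.

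Every sequence $\rho_n$ has a subsequence in one of the four regimes below. Under Assumptions 2.1, 2.2 and 3.1, the table bounds $\limsup R_n(\hat h,\rho_n)/R_n^*(\rho_n)$ for our estimator $\hat h$.

| Regime | Mild, $\varsigma<d_x/2$ | Mild, $\varsigma\ge d_x/2$ | Severe |
|---|---|---|---|
| I: $\rho_n\ll r_{\rm OLS}$ | 1 | 1 | 1 |
| II: $\rho_n\asymp r_{\rm OLS}$ | 1 | 2 | 2 |
| III: $r_{\rm OLS}\ll\rho_n\ll r_{\rm IV}$ | 1 | 1 | 1 |
| IV: $\rho_n\gtrsim r_{\rm IV}$ | 1 | 1 | 4 |

No estimator that keeps the first row can replace either 2 by 1, or the 4 by a smaller number.

## 4 Sharp Minimax Risk

The minimax risk is described by two Gaussian problems with noise level $\epsilon^2=\sigma^2/n$. In both we consider centered Gaussian priors with
$$E\|g\|_\alpha^2\le L^2,\qquad E\|h\|_\alpha^2\le L^2,\qquad E\|g-h\|^2\le\rho.\tag{4.1}$$

In the first problem only $g$ is observed, in white noise. The pairs $(g_j,h_j)$ are independent with covariance matrices $\Gamma_j$. The largest Bayes risk for $h$ subject to (4.1) is
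$$\Psi_n(\rho)=\sup\sum_j\phi(\Gamma_j),\qquad\phi(\Gamma_j)=\min_{w\in\mathbb R}\{E(wg_j-h_j)^2+\epsilon^2w^2\}.$$
For $\rho=0$ this is Pinsker's problem (Tsybakov, 2009, Chapter 3). Its solution has variances $\epsilon^2((J_P/j)^\alpha-1)_+$, where $J_P\asymp J_{\rm OLS}$ makes the constraint bind. Its value is
$$\mathcal P_n:=\Psi_n(0)=\epsilon^2\sum_j\big(1-(j/J_P)^\alpha\big)_+\sim\{(2\alpha+1)L^2\}^{\frac1{2\alpha+1}}\Big(\frac{\alpha\sigma^2}{\alpha+1}\Big)^{\frac{2\alpha}{2\alpha+1}}r_{\rm OLS}.$$

In the second problem $g=0$, and $Th$ is observed in white noise. The largest Bayes risk is
$$\Phi_n(\rho)=\sup_\Gamma\operatorname{tr}\big\{\Gamma^{1/2}(I+\epsilon^{-2}\Gamma^{1/2}T^*T\Gamma^{1/2})^{-1}\Gamma^{1/2}\big\}.$$
Here $\Gamma$ is the covariance of $h$, is supported on some $\mathcal H_J$, and satisfies (4.1).

**Theorem 4.1.** *Under Assumptions 2.1, 2.2 and 3.1,*
$$R_n^*(\rho_n)\sim\begin{cases}\mathcal P_n,&\text{regime I},\\ \Psi_n(\rho_n),&\text{regime II},\\ \rho_n,&\text{regime III},\\ \Phi_n(\rho_n),&\text{regime IV, mild case},\\ \min\{\rho_n,L^2r_{\rm IV}\},&\text{regime IV, severe case}.\end{cases}$$

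If $\rho_n\ll r_{\rm IV}$ is known, the instrument therefore has no first-order value. It will nevertheless determine whether one can adapt in regime II.

## 5 Adaptive Estimation

### 5.1 The Feasible Estimator

Split the sample into $I_0,I_1,I_2$, with $|I_0|=|I_2|=\lfloor n/\ell\rfloor$. Let $E_k$ denote the average over $I_k$. In this subsection, projections, adjoints and operator norms refer to the empirical inner product $\langle f,f'\rangle_e=E_0[ff']$. The projection onto a subspace $V$ is $P_V$.

**Pilots.** Let $\hat T_Jf$ be the projection of $f(X)$ onto $\mathcal Q_J$. Put
$$\hat\sigma_J=\min_{f\in\mathcal H_J}\frac{\|\hat T_Jf\|_e}{\|f\|_e},\qquad\theta_J=\Big(\frac{\omega J^{2\kappa+1}}n\Big)^{1/2},$$
$$N=\max\{J:\theta_J\le1\},\qquad M=\max\{J\le N:\hat\sigma_J\ge\theta_J\}.$$
Write $\hat T:\mathcal H_M\to\mathcal Q_M$ for $\hat T_M$. For $J\le M$, let $\hat\tau_J=\max_{f\in\mathcal H_J}\|f\|_e/\|\hat Tf\|_e$.

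From $I_0$, compute the least squares estimator $\tilde g\in\mathcal H_N$ and the two-stage least squares estimator $\tilde h\in\mathcal H_M$ with instruments $\mathcal Q_M$. For $k=1,2$, define $g^{(k)}\in\mathcal H_N$ and $m^{(k)}\in\mathcal Q_M$ by
$$\begin{aligned}\langle g^{(k)},f\rangle_e&=E_0[\tilde gf]+E_k[(Y-\tilde g)f],&&f\in\mathcal H_N,\\ \langle m^{(k)},q\rangle_e&=E_0[\tilde hq]+E_k[(Y-\tilde h)q],&&q\in\mathcal Q_M.\end{aligned}\tag{5.1}$$
These estimate $g$ and $Th$. Put $\bar h=\hat T^+m^{(2)}$, where $\hat T^+$ is the Moore–Penrose inverse. If any of these objects is undefined, set $\hat h=0$.

**Candidates.** Let $(\hat\psi_j)_{j\le N}$ be an empirically orthonormal basis whose first $J$ elements span $\mathcal H_J$. Write $\hat\Pi_J=P_{\mathcal H_J}$, $D_a\hat\psi_j=j^{2a}\hat\psi_j$ and $\|f\|_{e,a}^2=\langle f,D_af\rangle_e$.

Let $\mathcal J$ consist of $0$, $N$ and the integers $\lfloor(1+1/\ell)^k\rfloor\le N$, $k\ge0$. Consecutive points $J'<J$ of $\mathcal J$ define a *block* $(J',J]$. Indices in one block differ by a factor of at most $1+1/\ell$. The projections of $g^{(1)}$ onto the blocks are its *pieces*, and $G$ is their span.

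Next take $J\in\mathcal J\cap[1,M]$ and
$$a\in\{k/\ell^2:1\le k\le\ell^3\},\qquad\lambda,\mu\in\{(1+1/\ell)^{-k}:0\le k\le\lceil2\ell^2\rceil\}.$$
Put $\Omega=\lambda D_a+\mu I$ on $\mathcal H_J$. Let the linear map $F:\mathcal Q_M\to\mathcal H_J$ minimize $\|F\|_{\rm HS}$ subject to
$$\|f-F\hat Tf\|_e^2\le\langle f,\Omega f\rangle_e\quad\text{for all }f\in\mathcal H_J.\tag{5.2}$$
The corresponding candidate of level $J$ is
$$u=\zeta+F(m^{(1)}-\hat T\zeta),\qquad\zeta=\mu\Omega^{-1}\hat\Pi_Jg^{(1)}.\tag{5.3}$$
It shrinks an NPIV estimate toward a smoothed NP-OLS estimate.

Let $V_J\subset\mathcal H_J$ be spanned by the pieces on blocks within $[1,J]$, the candidates of level at most $J$, and $\mathcal H_{\min\{J,\lfloor\sqrt\omega\rfloor\}}$. Put $V_0=\{0\}$. These spaces are nested. There are $O(\ell^9)$ pieces and candidates, so $G$ and every $V_J$ have dimension at most $2\sqrt\omega$ for large $n$.

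**Selection.** Put $\hat g=P_Gg^{(2)}$, $\operatorname{pen}(0)=0$ and $\operatorname{pen}(J)=\omega^2\hat\tau_J^2/n$. Choose
$$\hat J\in\arg\max_{J\in\mathcal J,\ J\le M}\big\{\|P_{V_J}(\bar h-\hat g)\|_e^2-\operatorname{pen}(J)\big\},\qquad h^\dagger=\hat g+P_{V_{\hat J}}(\bar h-\hat g).$$
The estimator $\hat h$ is $h^\dagger$ truncated pointwise to $[-\ell,\ell]$. It depends only on the data, the sieves and $\kappa$.

### 5.2 Adaptation Results

**Theorem 5.1.** *Under Assumptions 2.1 and 3.1, uniformly in $\rho\ge0$,*
$$R_n(\hat h,\rho)\le(1+o(1))\big(\sqrt{\mathcal P_n}+\sqrt\rho\big)^2\qquad\text{and}\qquad R_n(\hat h,\rho)\lesssim r_{\rm OLS}+\min\{\rho,r_{\rm IV}\}.$$

The second bound is the conclusion of Theorem 5.1 of Xie (2026) without its logarithm. The reason is that validation takes place in a space of dimension $n^{o(1)}$. The penalty therefore only has to exceed the noise in $n^{o(1)}$ directions. For polynomially large $J$, it is negligible next to the NPIV variance $J\hat\tau_J^2/n$.

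**Theorem 5.2.** *Under Assumptions 2.1, 2.2 and 3.1, $\hat h$ satisfies every bound in the table of Section 3.2. In regime IV of the severe case,*
$$R_n(\hat h,\rho_n)\le(1+o(1))\min\{\rho_n,4L^2r_{\rm IV}\}.$$

### 5.3 Limits to Adaptation

**Theorem 5.3.** *Let Assumptions 2.1, 2.2 and 3.1 hold. The following statements hold for all estimators $\check h$, also along subsequences.*

*(i) Suppose the problem is mildly ill-posed with $\varsigma\ge d_x/2$, or severely ill-posed. There are $c>0$ and $\rho_n\asymp r_{\rm OLS}$ such that*
$$R_n(\check h,0)\sim R_n^*(0)\quad\Longrightarrow\quad\liminf\frac{R_n(\check h,\rho_n)}{R_n^*(\rho_n)}\ge1+c.$$

*(ii) Suppose the problem is severely ill-posed and $R_n(\check h,0)=o(r_{\rm IV})$. Then for every $\rho_n\gtrsim r_{\rm IV}$,*
$$R_n(\check h,\rho_n)\ge(1-o(1))\min\{\rho_n,4L^2r_{\rm IV}\}.$$

**Corollary 5.1.** *Let Assumptions 2.1, 2.2 and 3.1 hold.*

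*(i) In the mild case with $\varsigma<d_x/2$, $A_n\to1$.*

*(ii) In the mild case with $\varsigma\ge d_x/2$, $1<\liminf A_n\le\limsup A_n\le2$.*

*(iii) In the severe case, $A_n\to4$.*

**Remark 5.1.** In regime II, the best amount of smoothing depends on whether the smoothing bias reinforces or offsets the endogeneity bias. This is a question about a few linear functionals of $h$ at frequency $J_{\rm OLS}$. The instrument measures each with variance of order $J_{\rm OLS}^{2\beta}/n$, while the risk has order $J_{\rm OLS}/n$. This explains the threshold $\beta=1/2$.

In the severe case, the instrument is uninformative beyond frequency $J_{\rm IV}$. An estimator that is accurate under exogeneity must follow $g$ there. If $h=-g$, its error is twice that of the estimate zero, which explains the factor four. ■

## 6 Conclusion

Under our assumptions, ignorance of the magnitude of endogeneity costs nothing in rate. Its cost in the constant is governed by the strength of the instrument. The cost vanishes precisely for mild ill-posedness with $\varsigma<d_x/2$, and it is a factor four for severe ill-posedness. The exact price in Corollary 5.1(ii) remains open. Our tuning sequences were chosen for the proofs, and we make no claim about finite samples.

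## Appendix A Proof of Main Results

Throughout, $n$ is large. Constants depend only on the law of $(X,Z)$, the sieves and $\alpha,L,\sigma,B$, and on the sequence $\rho_n$ when one is fixed. Since (3.1) forces $\|g-h\|\le2L$, we may assume $\rho\le4L^2$. Standard tools are collected in Appendix B.

Summing Assumption 2.1(i) over the blocks $(2^kJ,2^{k+1}J]$ and using Assumption 3.1 gives, for $J\ge1$,
$$\|f-\Pi_Jf\|_\infty\le CJ^{-1/2}\|f\|_\alpha,\qquad\|f\|_\infty\le CJ^\kappa\|f\|+CJ^{-1/2}\|f\|_\alpha.\tag{A.1}$$

### A.1 The Two Gaussian Problems

The function $\phi$ is a minimum of nonnegative affine functions. Hence it is concave, and $\phi(t\Gamma)\ge t\phi(\Gamma)$ for $t\in[0,1]$. Let $\Phi_{n,J}$ be defined as $\Phi_n$, with priors supported on $\mathcal H_J$.

**Lemma A.1.** *(i) $\Psi_n(\rho)\le(\sqrt{\mathcal P_n}+\sqrt\rho)^2$ and $\Psi_n(\rho)\le\rho+Cr_{\rm OLS}$, with $C$ independent of $\rho$. If $\rho\le L^2$, then $\Psi_n(\rho)\ge(1-\rho/L^2)\mathcal P_n+\rho$.*

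*(ii) In the mild case, $\Phi_n(\rho)^{1/2}\le\Phi_{n,J}(\rho)^{1/2}+CJ^{-\alpha}$ and $\Phi_n(\rho)\le Cr_{\rm IV}$.*

*(iii) In the mild case, let $J=\lceil J_{\rm IV}\rceil$ and $v\le L^2(2J)^{-2\alpha}$. The prior with independent $h_j$ of variance $v/J$ for $J<j\le2J$ has Bayes risk at least $v/(1+Cv/r_{\rm IV})$ in the second problem. In particular, $\Phi_n(\rho_n)\asymp r_{\rm IV}$ in regime IV.*

*Proof.* (i) For the first bound, estimate $h$ by the Bayes rule for $g$. For the second, take $w=1$ for $j\le J_{\rm OLS}$ and $w=0$ otherwise. For the third, multiply Pinsker's variances by $1-\rho/L^2$, and add to $h_1$ an independent normal variable of variance $\rho$.

(ii) Given a feasible prior, use the Bayes rule $F$ for the law of $\Pi_Jh$. By Lemma B.1(ii), $\|F\|\le C\nu_J^{-1}$. The additional error is at most
$$\|h-\Pi_Jh\|+\|F\|\,\|T(h-\Pi_Jh)\|\le CJ^{-\alpha}\|h\|_\alpha.$$
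The same lemma gives $\Phi_{n,J}\le C\epsilon^2J\nu_J^{-2}$. Take $J=\lceil J_{\rm IV}\rceil$ for the second claim.

(iii) The posterior precision on this band is at most $(J/v+Cn\nu_J^2)I$, and $n\nu_J^2/J\asymp1/r_{\rm IV}$. ■

### A.2 Lower Bounds in Theorem 4.1

By the min–max principle, the $j$th eigenvalue of $T^*T$ is at most $C\nu_j^2$. Let $\mathcal V$ be the finite-dimensional span of the eigenfunctions with eigenvalue above $1/2$. Let $\mathcal A=(I-T^*T)^{-1}$ on $\mathcal V^\perp$. Following Xie (2026, Appendix A.1), put
$$\chi_f(x,z)=(T\mathcal Af)(z)-(T^*T\mathcal Af)(x),\qquad f\in\mathcal V^\perp.$$
Iterated expectations give $E[\chi_f\mid X]=0$, $E[\chi_f\mid Z]=Tf$ and
$$E\chi_f^2=\|T\mathcal Af\|^2-\|T^*T\mathcal Af\|^2=\langle f,T^*T\mathcal Af\rangle\le2\|Tf\|^2.\tag{A.2}$$
For $h-g\in\mathcal V^\perp$, let $\mathbb P_{g,h}$ be the law under which $Y$ given $(X,Z)$ is normal with mean $g+\chi_{h-g}$ and variance $\sigma_n^2$. It has regression function $g$ and structural function $h$. By (A.2), the Kullback–Leibler divergence satisfies
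$$\mathrm{KL}(\mathbb P_{g,h}^{\otimes n},\mathbb P_{g,h'}^{\otimes n})\le n\|T(h-h')\|^2/\sigma_n^2.\tag{A.3}$$

**Lemma A.2.** *If $\rho_n\to0$, there is $\sigma_n\to\sigma$, with $\sigma_n\le\sigma$, such that $\mathbb P_{g,h}\in\mathcal F(\|g-h\|^2)$ whenever $h-g\in\mathcal V^\perp$ and (3.1) holds with $\rho=\rho_n$.*

*Proof.* Let $f=h-g$. By (A.1), $\|f\|_\infty\to0$ uniformly. With $k$ from Assumption 2.2, write
$$\mathcal Af=\sum_{i<k}(T^*T)^if+(T^*T)^k\mathcal Af.$$
Conditional expectations contract the sup norm, so $\|\chi_f\|_\infty\le2k\|f\|_\infty+C\|f\|$. Hence $\|f\|_\infty+\|\chi_f\|_\infty\le t_n$ for some $t_n\to0$.

Take $\sigma_n^2=\sigma^2-t_n^2$. Both variance bounds in (3.2) hold. Moreover $E[|U|^p\mid X,Z]\le2^{p-1}(\sigma^p+p!\sigma^p)\le p!B^p$ for $p\ge2$. ■

Let $\Sigma(\Gamma,\mathcal I)$ denote the posterior covariance for prior covariance $\Gamma$ and information $\mathcal I$, as in Lemma B.1.

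**Lemma A.3.** *Let $\rho_n\to0$. Let a centered Gaussian prior on $\mathcal H_J\times\mathcal H_J$ satisfy (4.1) with $\rho=\rho_n$. Suppose its covariance satisfies $\|\Gamma\|\le n^{-c}J^{-2\alpha}$, and also $\|\Gamma\|\le n^{-c}\rho_n$ unless $\rho_n=0$. Let $\mathcal B$ be the trace of the $h$-block of $\Sigma(\Gamma,\mathcal I)$, where*
$$\mathcal I(g,h)=\epsilon^{-2}\{\|g\|^2+\|T(h-g)\|^2\}.$$
*Then $R_n^*(\rho_n)\ge(1-o(1))\mathcal B-n^{o(1)}\|\Gamma\|-o(1/n)$.*

*Proof.* Condition the prior on $h-g$ being orthogonal to the $n^{o(1)}$ eigenfunctions of $T^*T$ with eigenvalue above $1/\ell$. This decreases $\Gamma$. It conditions the posterior on the same linear constraints. Hence it subtracts from $\Sigma$ a positive operator of rank $n^{o(1)}$ and norm at most $\|\Gamma\|$. Then multiply the covariance by $1-1/\ell$.

Draw $(g,h)$ from the new prior and the sample from $\mathbb P_{g,h}$. Given the $(X_i,Z_i)$, this is a Gaussian linear model. By the identity in (A.2), its expected information on the support of the prior is
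$$n\sigma_n^{-2}(\|g\|^2+E\chi_{h-g}^2)\le(1+o(1))\mathcal I(g,h).$$
By Lemma B.1(i) and Jensen's inequality, the Bayes risk is at least $(1-o(1))\mathcal B-n^{o(1)}\|\Gamma\|$.

Each quadratic form in (3.1) has mean at most $1-1/\ell$ times its bound. Its largest weight is $O(n^{-c})$ times that bound. By (B.2) with $x=\ell^2$, condition (3.1) fails with probability at most $3e^{-\ell^2}$.

We may project any estimator onto the $L^2$ ball of radius $L$, since this does not increase its risk on $\mathcal F(\rho)$. By Cauchy–Schwarz, the failure event then contributes $o(1/n)$ to its Bayes risk. By Lemma A.2, the rest is at most its maximal risk. ■

**Step 1. Regimes I and II.** Let $\rho_n=0$ or $\rho_n\asymp r_{\rm OLS}$. Take $(\Gamma_j)$ that attains $\Psi_n(\rho_n)$ up to $o(r_{\rm OLS})$. Choose $J_-,J_+\in\mathcal J$ with $J_-\asymp J_{\rm OLS}/\ell$ and $J_+\asymp\ell J_{\rm OLS}$. This is possible because $\ell J_{\rm OLS}\ll N$.

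Put $\rho_-=\sum_{j\le J_-}E(g_j-h_j)^2$. The indices $j\le J_-$ contribute at most $\rho_-+\epsilon^2J_-$ to $\sum_j\phi(\Gamma_j)$. The indices $j>J_+$ contribute at most $L^2J_+^{-2\alpha}$. Define a new prior as follows.

- On $(J_-/2,J_-]$, let $g_j=0$, and let the $h_j$ have equal variances with sum $\rho_-$.
- On $(J_-,J_+]$, replace each $\Gamma_j$ by its block average.
- Set all other coordinates to zero.

By concavity, the new value of $\sum_j\phi(\Gamma_j)$ is at least $\Psi_n(\rho_n)-o(r_{\rm OLS})$. The last constraint in (4.1) still holds. The first two hold with $(1+1/\ell)^{2\alpha}L^2+J_-^{2\alpha}\rho_n$ in place of $L^2$, so rescaling by $1-o(1)$ restores them.

Each block in $(J_-,J_+]$ has at least $cJ_{\rm OLS}/\ell^2$ indices and total variance at most $2L^2J_-^{-2\alpha}$. Also $\rho_-/J_-\le C\ell/n$. Hence $\|\Gamma\|\le n^{-1+o(1)}$.

On the support of the prior, $\epsilon^{-2}\|T(h-g)\|^2\le Cn\nu_{\lfloor J_-/2\rfloor}^2(\|g\|^2+\|h\|^2)$. This is $o(1)$ times the prior precision. Thus $\mathcal B\sim\sum_j\phi(\Gamma_j)$, and Lemma A.3 gives $R_n^*(\rho_n)\ge(1-o(1))\Psi_n(\rho_n)$. Regime I follows from $R_n^*(\rho_n)\ge R_n^*(0)$.

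**Step 2. Regimes III and IV, mild case.** In regime III, apply Lemma A.3 to the prior of Lemma A.1(iii), with $v=\rho_n$ and $g=0$.

In regime IV, let $J=\lceil\ell J_{\rm IV}\rceil$. By Lemma A.1, $\Phi_{n,J}(\rho_n)\sim\Phi_n(\rho_n)\asymp r_{\rm IV}$. Let $\Gamma$ attain $\Phi_{n,J}(\rho_n)$, and put
$$\Gamma'=\Gamma(I+\Gamma/t)^{-1},\qquad t=\ell\epsilon^2\nu_J^{-2}=n^{o(1)}r_{\rm IV}/J_{\rm IV}.$$
Then $\Gamma'\preceq\Gamma$ and $\|\Gamma'\|\le t$. The prior precision has increased by $I/t$, and $\|f\|^2/t\le C\ell^{-1}\epsilon^{-2}\|Tf\|^2$ on $\mathcal H_J$. So the Bayes risk has changed by a factor $1+o(1)$. Apply Lemma A.3 to $\Gamma'$, with $g=0$ and with $\min\{\rho_n,Jt\}\to0$ in place of $\rho_n$.

**Step 3. Regimes III and IV, severe case.** Let $J=\lceil J_{\rm IV}\rceil$ and $J'=J+\dim\mathcal V+1$. By counting dimensions, there is $v$ with
$$v\in\mathcal V^\perp\cap\operatorname{span}\{\psi_j:J<j\le J'\},\qquad\|v\|=1.\tag{A.4}$$
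Then $n\|Tv\|^2\le C$ and $\|v\|_\alpha^{-2}\sim r_{\rm IV}$.

Let $a^2=\min\{\rho_n,L^2\|v\|_\alpha^{-2}\}$, which tends to zero. The laws $\mathbb P_{0,\pm av}$ belong to $\mathcal F(\rho_n)$ by Lemma A.2. By (A.3), the total variation distance between their $n$-fold products tends to zero. Since $\|f-av\|^2+\|f+av\|^2\ge2a^2$ for all $f$, we get $R_n^*(\rho_n)\ge(1-o(1))a^2$. ■

### A.3 The Pilot Estimators

Sections A.3–A.5 use only Assumptions 2.1 and 3.1, and their bounds are uniform over $\mathcal F(4L^2)$. Write $h^J=\Pi_Jh$, $g^J=\Pi_Jg$ and $\eta=\sqrt{\omega/n}$. Then $\theta_J=\eta J^{\kappa+1/2}$. Let $E'$ denote expectation given $I_0$.

**Lemma A.4.** *There is an event $\mathcal E$, determined by $I_0$ and of probability $1-O(n^{-2})$, on which the following hold.*

*(i) Uniformly on $\mathcal H_N$, $\|f\|_e\sim\|f\|$ and $\|f\|_{e,\alpha}\sim\|f\|_\alpha$. For $J\le N$, $\|\hat\Pi_Jh^N-h^J\|_e\le C\eta$.*

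*(ii) If $J_n\to\infty$ and $\theta_{J_n}\ll\nu_{J_n}$, then $J_n\le M$. Uniformly on $\mathcal H_M$, $\|\hat Tf\|_e\sim\|Tf\|$. For $J\le M$, $\hat\tau_J\asymp\nu_J^{-1}$.*

*(iii) We have*
$$g^{(k)}=g^N+b_g+\xi_g^{(k)},\qquad m^{(k)}=\hat Th^M+b_m+\xi_m^{(k)}.$$
*Here $b_g,b_m$ depend only on $I_0$, $\|b_g\|_e=o(\epsilon)$ and $\|b_m\|_e\le C\eta$. The $\xi$'s are centered given $I_0$. For $\xi=\xi_g^{(1)}$ or $\xi_m^{(1)}$, and any linear map $F$ determined by $I_0$,*
$$E'\|F\xi\|_e^2\le(1+o(1))\epsilon^2\|F\|_{\rm HS}^2.$$

*(iv) Given $I_0$ and $I_1$, with probability $1-O(n^{-2})$,*
$$\|\hat g-P_Gg^N\|_e\le C\eta,\qquad\|P_{V_J}(\bar h-h^N)\|_e\le C\hat\tau_J\eta\quad(J\in\mathcal J\cap[1,M]).$$

*Proof.* **Step 1. The event and part (i).** Let $\delta_J=CJ^\kappa\ell/\sqrt n$. Let $\mathcal E$ be the event that, for all $J\le N$,
$$\begin{aligned}|(E_0-E)[ff']|&\le\delta_J\|f\|\|f'\|,&&f,f'\in\mathcal H_J\cup\mathcal Q_J,\\ |(E_0-E)[q(Y-h^J)]|&\le C\ell\sqrt{J/n}\,\|q\|,&&q\in\mathcal Q_J,\\ |E_0[f(Y-g^N)]|&\le C\ell\sqrt{N/n}\,\|f\|,&&f\in\mathcal H_N,\\ |E_0[f(h^N-h^J)]|&\le C\ell n^{-1/2}\|f\|,&&f\in\mathcal H_J.\end{aligned}\tag{A.5}$$
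Lemma B.2 bounds its probability. In the last two lines the population means are zero. In the last line we use that $\sqrt J(h^N-h^J)$ is bounded, by (A.1).

Since $\delta_N\to0$, the first line gives $\|\cdot\|_e\sim\|\cdot\|$ on $\mathcal H_N$ and on each $\mathcal Q_J$. With $\mathcal H_0=\{0\}$, every $f\in\mathcal H_N$ satisfies
$$\|f\|_\alpha^2=\sum_{J=0}^{N-1}\{(J+1)^{2\alpha}-J^{2\alpha}\}\operatorname{dist}(f,\mathcal H_J)^2.$$
The same identity holds for the empirical norms, so $\|f\|_{e,\alpha}\sim\|f\|_\alpha$. The last line of (A.5) bounds $\hat\Pi_J(h^N-h^J)=\hat\Pi_Jh^N-h^J$.

**Step 2. Part (ii).** Let $T_Jf$ be the population projection of $Tf$ onto $\mathcal Q_J$. For $f\in\mathcal H_J$ and $q\in\mathcal Q_J$,
$$\langle\hat T_Jf-T_Jf,q\rangle_e=(E_0-E)[(f-T_Jf)q].$$
Hence $\|\hat T_Jf-T_Jf\|\le C\delta_J\|f\|$. By Assumption 2.1, $\hat\sigma_J\le C\nu_J+C\delta_J$ for all $J\le N$. Likewise $\hat\sigma_J\ge c\nu_J-C\delta_J$ once $J$ exceeds a fixed $J_1$.

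Since $\delta_J/\theta_J=C\ell/\sqrt{\omega J}\to0$ uniformly, every $J>J_1$ with $\nu_J\ge C\theta_J$ satisfies $J\le M$. In particular $M\to\infty$, and
$$\nu_M\ge c\theta_M,\qquad\nu_{M+1}\le C\theta_{M+1}.$$
The link condition and Assumption 3.1 now give
$$\delta_M\|f\|\le\frac{C\ell}{\sqrt{\omega M}}\|Tf\|\quad(f\in\mathcal H_M),\qquad\|T(h-h^M)\|\le C\theta_{M+1}(M+1)^{-\alpha}\le C\eta.\tag{A.6}$$
The first bound and Assumption 2.1(iii) yield $\|\hat Tf\|_e\sim\|Tf\|$. The link condition then gives the order of $\hat\tau_J$.

**Step 3. Part (iii).** The function $\hat T(\tilde h-h^M)$ is an empirical projection of $Y-h^M$ onto a subspace of $\mathcal Q_M$. By (A.5) and (A.6),
$$\|T(\tilde h-h^M)\|\le C(\ell\sqrt{M/n}+\eta),\qquad\|\tilde g-g^N\|\le C\ell\sqrt{N/n}.\tag{A.7}$$
Therefore
$$\|\tilde h-h^M\|_\infty\le CM^\kappa\theta_M^{-1}(\ell\sqrt{M/n}+\eta)=C(\ell/\sqrt\omega+M^{-1/2}),$$
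and similarly $\|\tilde g-g^N\|_\infty\le C\ell/\sqrt\omega$. With (A.1), $\|\tilde h-h\|_\infty+\|\tilde g-g\|_\infty=o(1)$.

The stated expansions follow from (5.1) with
$$\langle\xi_m^{(k)},q\rangle_e=(E_k-E')[(Y-\tilde h)q],\qquad\langle b_m,q\rangle_e=(E_0-E')[(\tilde h-h^M)q]+\langle T(h-h^M),q\rangle,$$
$$\langle\xi_g^{(k)},f\rangle_e=(E_k-E')[(Y-\tilde g)f],\qquad\langle b_g,f\rangle_e=(E_0-E')[(\tilde g-g^N)f].$$
By (A.5)–(A.7), $\|b_m\|_e\le C\eta$ and $\|b_g\|_e\le C\ell^2/\sqrt{\omega n}$. Next, $E'[(Y-\tilde h)^2\mid Z]\le(\sigma+o(1))^2$ and $|I_1|\sim n$. Hence $E'\langle\xi_m^{(1)},q\rangle_e^2\le(1+o(1))\epsilon^2\|q\|_e^2$. Summing over the rows of $F$ gives the claim, and the argument for $\xi_g^{(1)}$ is the same.

**Step 4. Part (iv).** For $u\in\mathcal H_J$ and $f\in\mathcal H_M$, the link condition and (A.6) give
$$|\langle u,f\rangle_e|\le\|u\|(\|\Pi_Jf\|+\delta_M\|f\|)\le C\nu_J^{-1}\|u\|\,\|Tf\|.$$
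Thus $q_u=(\hat T^+)^*u$ satisfies $\|q_u\|_e\le C\hat\tau_J\|u\|_e$. By (iii),
$$\langle u,\bar h-h^N\rangle_e=\langle q_u,\xi_m^{(2)}\rangle_e+\langle q_u,b_m\rangle_e+\langle u,h^M-\hat\Pi_Mh^N\rangle_e.$$
The last two terms are at most $C\hat\tau_J\eta\|u\|_e$.

The space $\{q_u:u\in V_J\}$ is independent of $I_2$ and has dimension at most $2\sqrt\omega$. By Lemma B.2(ii), the first term is at most $C\omega^{1/4}\ell n^{-1/2}\|q_u\|\le C\hat\tau_J\eta\|u\|_e$ on $V_J$. A union bound over $J$ proves the second claim. The same lemma, applied to $G$, bounds $\hat g-P_Gg^N=P_G(b_g+\xi_g^{(2)})$. ■

### A.4 An Oracle Inequality

**Proposition A.1.** *On the events of Lemma A.4, for any law in $\mathcal F(\rho)$,*
$$\|h^\dagger-h^N\|_e\le(1+o(1))\{\operatorname{dist}_e(g^N,G)+\sqrt\rho\}+C\eta.\tag{A.8}$$
*Moreover, for every $J\in\mathcal J\cap[1,M]$,*
$$\|h^\dagger-h^N\|_e^2\le(1+o(1))\big\{\operatorname{dist}_e(\hat\Pi_Jh^N,V_J)^2+(2LJ^{-\alpha}+C\eta)^2+\operatorname{pen}(J)\big\}.\tag{A.9}$$

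*Proof.* Put $f=h^N-\hat g$, $d=\bar h-h^N$ and $P_J=P_{V_J}$. Let
$$\Lambda_J=\|f-P_Jf\|_e^2+\operatorname{pen}(J).$$
By Lemma A.4(iv), $\|P_Jd\|_e^2\le\gamma^2\operatorname{pen}(J)$ with $\gamma=C/\sqrt\omega$. The definition of $\hat J$ gives
$$\Lambda_{\hat J}\le\Lambda_J+2\langle(P_{\hat J}-P_J)f,d\rangle_e+\|P_{\hat J}d\|_e^2.$$

By nesting, $(P_{\hat J}-P_J)f$ lies in $V_{\max\{J,\hat J\}}$. Its squared norm is at most $\|f-P_Jf\|_e^2+\|f-P_{\hat J}f\|_e^2$. The middle term is therefore at most $\gamma(\Lambda_J+\Lambda_{\hat J})$. Hence
$$\|h^\dagger-h^N\|_e^2=\|f-P_{\hat J}f\|_e^2+\|P_{\hat J}d\|_e^2\le\Lambda_{\hat J}\le\frac{1+\gamma}{1-\gamma-\gamma^2}\Lambda_J.$$
Taking $J=0$ and using Lemma A.4(i) and (iv) gives (A.8).

For $J\ge1$ we have $\hat\Pi_J\hat g\in V_J\subset\mathcal H_J$, so
$$\|f-P_Jf\|_e^2=\operatorname{dist}_e(\hat\Pi_Jh^N,V_J)^2+\|(I-\hat\Pi_J)f\|_e^2.$$
Since $J$ is the end of a block, $P_G$ commutes with $\hat\Pi_J$. Thus
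$$\|(I-\hat\Pi_J)f\|_e\le\|(I-\hat\Pi_J)h^N\|_e+\|(I-\hat\Pi_J)g^N\|_e+C\eta\le(2+o(1))LJ^{-\alpha}+C\eta.\qquad\blacksquare$$

These bounds transfer to population risk. Since $\theta_{N+1}>1$, we have $\|h-h^N\|\le L\eta$. So on $\mathcal E$, every $f\in\mathcal H_N$ satisfies
$$\|f-h\|^2\le(1+o(1))\|f-h^N\|_e^2+L^2\eta^2,\qquad\eta^2\ll r_{\rm OLS}.\tag{A.10}$$
By (A.1), $\|h\|_\infty\le\ell$. Truncation to $[-\ell,\ell]$ therefore does not increase the loss, and the exceptional events contribute $O(\ell^2n^{-2})$. We use these facts below without further comment.

### A.5 Risk of the Candidates

We use the minimax theorem (Sion, 1958) in the following form. For a continuous function that is convex in one argument and affine in the other, with the latter ranging over a compact convex set, the infimum and maximum may be interchanged.

**Lemma A.5.** *For each $\rho$ there are deterministic weights $w_j$, constant on blocks, with the following property. Let $W\hat\psi_j=w_j\hat\psi_j$. On $\mathcal E$, for every fixed $f$ with $\|f\|_\alpha\le L$ and $\|f-g\|^2\le\rho$,*
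$$E'\|Wg^{(1)}-\Pi_Nf\|_e^2\le(1+o(1))\Psi_n(\rho).$$

*Proof.* Give each block $K$ a weight $w_K$ and a positive semidefinite $2\times2$ matrix $\Gamma_K$. Consider the payoff
$$\sum_K|K|\big\{(w_K,-1)\Gamma_K(w_K,-1)'+\epsilon^2w_K^2\big\}.$$
Impose (4.1), with $\Gamma_j=\Gamma_K$ and with $j^{2\alpha}$ replaced by $(\min K)^{2\alpha}$ for $j\in K$. The feasible set is compact and convex. Multiplying any of its elements by $(1+1/\ell)^{-2\alpha}$ makes it feasible for $\Psi_n(\rho)$. By the minimax theorem, some $(w_K)$ has payoff at most $(1+o(1))\Psi_n(\rho)$ on the whole set.

Now let $\Gamma_K$ be the block average of $v_jv_j'$, where $v_j$ is the pair of $j$th empirical coordinates of $g^N$ and $\Pi_Nf$. By Lemma A.4(i), this choice is feasible after rescaling by $1-o(1)$. Hence
$$\|Wg^N-\Pi_Nf\|_e^2+\epsilon^2\|W\|_{\rm HS}^2\le(1+o(1))\Psi_n(\rho).$$
Lemma A.4(iii) completes the proof, because $\|Wb_g\|_e=o(\epsilon\|W\|_{\rm HS})$. ■

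**Lemma A.6.** *In the mild case, let $J\in\mathcal J$ satisfy $J\asymp\ell J_{\rm IV}$, and let $\rho>0$. On $\mathcal E$ we have $J\le M$ and, for any law in $\mathcal F(\rho)$,*
$$E'\operatorname{dist}_e(\hat\Pi_Jh^N,V_J)^2\le\Phi_n(\rho)+o(r_{\rm IV}).$$

*Proof.* We have $\theta_J^2/\nu_J^2=\omega J^{2\kappa+2\beta+1}/n\to0$, so $J\le M$. Let $S$ be the restriction of $\hat T$ to $\mathcal H_J$.

**Step 1. Choice of the candidate.** Define
$$\hat\Phi=\max_\Gamma\min_F\big\{\operatorname{tr}[(I-FS)\Gamma(I-FS)^*]+\epsilon^2\|F\|_{\rm HS}^2\big\},$$
over $\Gamma\succeq0$ on $\mathcal H_J$ with $\operatorname{tr}D_\alpha\Gamma\le L^2$ and $\operatorname{tr}\Gamma\le\rho$. This is $\Phi_{n,J}(\rho)$ with the forms $\|f\|^2$, $\|f\|_\alpha^2$ and $\|Tf\|^2$ replaced by their empirical versions. By Lemmas A.4 and B.1, $\hat\Phi\le(1+o(1))\Phi_n(\rho)\le Cr_{\rm IV}$. Taking $F=0$ shows $\hat\Phi\le\rho$.

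Interchange the maximum and minimum, and dualize the strictly feasible semidefinite program in $\Gamma$. This yields $F_0$ and $\lambda_0,\mu_0\ge0$ with
$$(I-F_0S)^*(I-F_0S)\preceq\lambda_0D_\alpha+\mu_0I,\qquad\lambda_0L^2+\mu_0\rho+\epsilon^2\|F_0\|_{\rm HS}^2=\hat\Phi.$$
In particular $\lambda_0,\mu_0\le1$. Round $(\alpha,\lambda_0,\mu_0)$ up to the nearest grid point $(a,\lambda,\mu)$. Then $F_0$ satisfies (5.2), and $D_a\preceq e^{2/\ell}D_\alpha$. The grid for $\lambda$ and $\mu$ reaches below $1/n$. Thus the minimizer $F$ in (5.2) satisfies
$$\lambda L^2+\mu\rho+\epsilon^2\|F\|_{\rm HS}^2\le\Phi_n(\rho)+o(r_{\rm IV}).\tag{A.11}$$

The convex constraint (5.2) holds strictly at $S^+$. By Lagrange duality, $F$ minimizes $\operatorname{tr}[(I-FS)\Gamma(I-FS)^*]+\|F\|_{\rm HS}^2$ for some $\Gamma\succeq0$. Lemma B.1(ii) gives $\|F\|\le\hat\tau_J$.

**Step 2. Its error.** Put $h^\circ=\hat\Pi_Jh^N$, $g^\circ=\hat\Pi_Jg^N$ and $\zeta^\circ=\mu\Omega^{-1}g^\circ$. The candidate (5.3) satisfies
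$$\begin{aligned}u-h^\circ={}&(I-FS)(\zeta^\circ-h^\circ)+F\xi_m^{(1)}\\&+(I-FS)(\zeta-\zeta^\circ)+F\{b_m+\hat T(h^M-h^\circ)\}.\end{aligned}$$

The nonnegative quadratic $f\mapsto\lambda\|f\|_{e,a}^2+\mu\|f-g^\circ\|_e^2$ has Hessian $2\Omega$ and minimizer $\zeta^\circ$. Hence
$$\langle h^\circ-\zeta^\circ,\Omega(h^\circ-\zeta^\circ)\rangle_e\le\lambda\|h^\circ\|_{e,a}^2+\mu\|h^\circ-g^\circ\|_e^2\le(1+o(1))(\lambda L^2+\mu\rho).$$
The first term of $u-h^\circ$ is fixed given $I_0$, and the second is centered. By (5.2), (A.11) and Lemma A.4(iii), their sum has mean square at most $\Phi_n(\rho)+o(r_{\rm IV})$.

By (5.2) and $\mu^2\Omega^{-1}\preceq I$, the third term has mean square at most
$$E'\|\hat\Pi_J(g^{(1)}-g^N)\|_e^2\le CJ/n=o(r_{\rm IV}).$$
For the fourth term, Lemma A.4 gives
$$\|\hat T(h^M-h^\circ)\|_e\le C\|T(h^M-h^J)\|+C\eta\le C\nu_JJ^{-\alpha}+C\eta.$$
So that term has norm at most $CJ^{-\alpha}+C\nu_J^{-1}\eta=o(\sqrt{r_{\rm IV}})$. ■

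### A.6 Proof of Theorems 4.1, 5.1 and 5.2

We first establish four upper bounds. None of them uses Assumption 2.2.

**(a) All $\rho$.** Lemma A.5, with $f=g$ and $\rho=0$, gives $E'\operatorname{dist}_e(g^N,G)^2\le(1+o(1))\mathcal P_n$. By (A.8) and (A.10),
$$R_n(\hat h,\rho)\le(1+o(1))(\sqrt{\mathcal P_n}+\sqrt\rho)^2.$$

**(b) Regime II.** By Lemma A.5 with $f=h$, the truncation of $Wg^{(1)}$ has risk at most $(1+o(1))\Psi_n(\rho_n)$. This bounds $R_n^*(\rho_n)$ in all cases.

Now consider the mild case with $\beta<1/2$, and take $J\in\mathcal J$ with $J\asymp\ell J_{\rm OLS}$. Since $2\kappa+2\beta+1<2\alpha+1$, we have $\theta_J\ll\nu_J$, so $J\le M$. Also
$$\operatorname{pen}(J)\le n^{o(1)}J_{\rm OLS}^{2\beta}/n\ll r_{\rm OLS},\qquad J^{-2\alpha}\ll r_{\rm OLS}.$$
Since $\hat\Pi_JWg^{(1)}\in V_J$, (A.9) gives $R_n(\hat h,\rho_n)\le(1+o(1))\Psi_n(\rho_n)$.

**(c) Mild case.** For $J$ as in Lemma A.6, $\operatorname{pen}(J)\le n^{o(1)}r_{\rm IV}/J_{\rm IV}$ and $J^{-2\alpha}\ll r_{\rm IV}$. By (A.9), uniformly in $\rho>0$,
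$$R_n(\hat h,\rho)\le\Phi_n(\rho)+o(r_{\rm IV})\le Cr_{\rm IV}.$$

**(d) Severe case.** Fix $t\in(0,1)$ and take $J\in\mathcal J$ with $J\sim tJ_{\rm IV}$. Then $\nu_J^{-2}=n^{t^\beta+o(1)}$. Hence $J\le M$, and $\operatorname{pen}(J)$ is polynomially small. Since $J\le\sqrt\omega$, we have $V_J=\mathcal H_J$. Applying (A.9) and letting $t\uparrow1$ gives
$$\sup_\rho R_n(\hat h,\rho)\le(4+o(1))L^2r_{\rm IV}.$$
By Lemma A.4(iv), the truncation of $\hat\Pi_J\bar h$ has risk at most $(1+o(1))L^2J^{-2\alpha}$. Letting $t\uparrow1$ again gives $\sup_\rho R_n^*(\rho)\le(1+o(1))L^2r_{\rm IV}$.

Bounds (a), (c) and (d) prove Theorem 5.1. Bounds (a)–(d) match the lower bounds of Section A.2, which proves Theorem 4.1. They also give every claim of Theorem 5.2 except the entries equal to 2. Those follow from (a) and Lemma A.1(i), since in regime II
$$(\sqrt{\mathcal P_n}+\sqrt{\rho_n})^2\le2(\mathcal P_n+\rho_n)\le(2+o(1))\Psi_n(\rho_n).\qquad\blacksquare$$

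### A.7 Proof of Theorem 5.3 and Corollary 5.1

**Part (i).** Write $x_j=j/J_P$, $p(x)=x^{-\alpha}-1$ and $r=\epsilon^2J_P\asymp r_{\rm OLS}$. For a fixed $x_0\in(0,1)$, put
$$H_1=\int_0^1x^{2\alpha}p(x)\,dx,\qquad H_0=\int_{x_0}^1p(x)\,dx.$$
Then $L^2\sim J_P^{2\alpha}rH_1$. By Lemma A.1(i), $\Psi_n(\rho)\le\rho+C_0r$, with $C_0$ independent of $\rho$.

Since $\alpha\ge1$, $H_0\to\infty$ as $x_0\downarrow0$. Choose $x_0$ so small that
$$\int_0^{x_0}x^{2\alpha}p\le H_1/4,\qquad\sqrt{H_0H_1}\ge C_0+5.$$
Let $k(x)=1$ for $x<x_0$, and $k(x)=\frac12\sqrt{H_1/H_0}\,x^{-\alpha}$ for $x\ge x_0$. Put $t=\int_{x_0}^1(k-1)^2p$ and $\rho_n=(t+1)r$. Take $\sigma_n$ from Lemma A.2. As before, we may assume $\|\check h\|\le L$.

**Step 1. Sharpness under exogeneity determines the estimator.** Let the $g_j$ be independent centered normal variables. Their variances are $(1-1/\ell)\epsilon^2p(x_j)$ for $J_P/\ell<j\le J_P$, and zero otherwise. Let $\mathbb Q_0$ be the joint law of $g$ and a sample from $\mathbb P_{g,g}$. We compare three Bayes risks under $\mathbb Q_0$.

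By Lemma B.1(i) and Jensen's inequality, the posterior mean has risk at least $(1-o(1))\mathcal P_n$.

By (B.2), $\|g\|_\alpha\le L$ with probability at least $1-e^{-\ell^2}$. As in Lemma A.3, $\check h$ therefore has risk at most $R_n(\check h,0)+o(1/n)\sim\mathcal P_n$.

Finally, consider
$$g^{\rm lin}=\sum_{J_P/\ell<j\le J_P}(1-x_j^\alpha)\Big\{\frac1n\sum_{i=1}^nY_i\psi_j(X_i)\Big\}\psi_j.$$
By (A.1), $E\|g\|_\infty^2\to0$. So $g^{\rm lin}$ has risk at most
$$(1+o(1))\epsilon^2\sum_{j\le J_P}\{x_j^{2\alpha}p(x_j)+(1-x_j^\alpha)^2\}=(1+o(1))\mathcal P_n.$$

Excess Bayes risk equals the mean squared distance to the posterior mean. Hence
$$E_{\mathbb Q_0}\|\check h-g^{\rm lin}\|^2=o(r).\tag{A.12}$$

**Step 2. An unfavorable structural function.** Put $f=\sum_j(k(x_j)-1)g_j\psi_j$. Chebyshev's inequality gives, in probability,
$$\|g+f\|_\alpha^2\le L^2/2+o_p(1),\qquad\|f\|^2/r\to t,$$
$$\frac1r\sum_jx_j^\alpha(k(x_j)-1)g_j^2\to\int_{x_0}^1x^\alpha(k-1)p\ \ge\ \tfrac12\sqrt{H_0H_1}-1.$$
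The last sum is the mean of $\langle g-g^{\rm lin},f\rangle$ given $g$. The conditional variance is at most $(\sigma^2+\|g\|_\infty^2)\|f\|^2/n=o_p(r^2)$. Therefore, under $\mathbb Q_0$,
$$\|g^{\rm lin}-g-f\|^2\ge\|f\|^2+2\langle g-g^{\rm lin},f\rangle\ge(t+C_0+3-o_p(1))r.\tag{A.13}$$

The hypothesis of part (i) implies $\nu_j^2\le C/j$. Since $f_j=0$ for $j<x_0J_P$,
$$nE\|Tf\|^2\le Cn\,\frac{r}{x_0J_P}=O(1).\tag{A.14}$$

The sieves are dense, so the projection onto $\mathcal V$ maps some fixed $\mathcal H_{J_0}$ onto $\mathcal V$. Compose this projection with a right inverse. This gives a linear map $\mathcal C:L^2(X)\to\mathcal H_{J_0}$ with $f-\mathcal Cf\in\mathcal V^\perp$. The projection of $f$ onto $\mathcal V$ has norm at most $\sqrt2\|Tf\|$, so $\|\mathcal Cf\|_\alpha\le C\|Tf\|$.

Put $h=g+f-\mathcal Cf$. By (A.12)–(A.14), the event
$$\mathcal G_n=\{\text{(3.1) holds with }\rho=\rho_n,\ \text{and}\ \|\check h-h\|^2\ge(t+C_0+2)r\}$$
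satisfies $\mathbb Q_0(\mathcal G_n)\to1$.

**Step 3. Change of measure.** Let $\mathbb Q_1$ be the joint law of the same $g$ and a sample from $\mathbb P_{g,h}$. By (A.3) and (A.14), $\mathrm{KL}(\mathbb Q_1,\mathbb Q_0)=O(1)$. The data-processing inequality gives
$$\mathbb Q_1(\mathcal G_n^c)\log\frac1{\mathbb Q_0(\mathcal G_n^c)}\le\mathrm{KL}(\mathbb Q_1,\mathbb Q_0)+\log2.$$
Thus $\mathbb Q_1(\mathcal G_n)\to1$. By Lemma A.2, $R_n(\check h,\rho_n)\ge(t+C_0+2-o(1))r$. By Theorem 4.1, $R_n^*(\rho_n)\le(t+C_0+1+o(1))r$. This proves (i), with $c=1/(t+C_0+1)$.

**Part (ii).** Take $v$ from (A.4), and let $a^2=\min\{\rho_n/4,L^2\|v\|_\alpha^{-2}\}\asymp r_{\rm IV}$. By Lemma A.2, applied with the bound $4a^2\to0$, we have $\mathbb P_{av,av}\in\mathcal F(0)$ and $\mathbb P_{av,-av}\in\mathcal F(\rho_n)$. By (A.3), the divergence between their $n$-fold products is $O(a^2)=o(1)$.

By hypothesis, $\|\check h-av\|=o_p(a)$ under the first law, and hence also under the second. There the structural function is $-av$. The risk is therefore at least $(4-o(1))a^2$, as claimed. Both proofs apply unchanged along subsequences. ■

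**Proof of Corollary 5.1.** Any sequence $\rho_n$ has a subsequence in one of the four regimes. Theorem 5.2 therefore bounds $\limsup A_n$ by 1, 2 and 4 in the three cases. Always $A_n\ge1$.

In case (ii), suppose $A_n\to1$ along a subsequence. Estimators that nearly attain $A_n$ would then contradict Theorem 5.3(i).

In case (iii), estimators that nearly attain $A_n$ have risk $O(r_{\rm OLS})=o(r_{\rm IV})$ on $\mathcal F(0)$. Theorems 5.3(ii) and 4.1, with $\rho_n=4L^2$, give $\liminf A_n\ge4$. ■

## Appendix B Technical Lemmas

For positive semidefinite operators $\Gamma$ and $\mathcal I$ on a Euclidean space, put
$$\Sigma=\Sigma(\Gamma,\mathcal I)=\Gamma^{1/2}(I+\Gamma^{1/2}\mathcal I\Gamma^{1/2})^{-1}\Gamma^{1/2}.$$
This is the posterior covariance in a Gaussian linear model. On the range of $\Gamma$, it is the inverse of the quadratic form $\Gamma^{-1}+\mathcal I$.

**Lemma B.1.** *(i) $\Sigma\preceq\Gamma$, and $\Sigma$ is decreasing and convex in $\mathcal I$. Multiplying $\Gamma$ by $1+o(1)$, or changing the form $\Gamma^{-1}+\mathcal I$ by a factor $1+o(1)$, changes $\Sigma$ by a factor $1+o(1)$.*

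*(ii) Let $\mathcal I=\epsilon^{-2}S^*S$, with $S$ injective and any $\epsilon>0$. The function*
$$F\mapsto\operatorname{tr}[(I-FS)\Gamma(I-FS)^*]+\epsilon^2\|F\|_{\rm HS}^2$$
*has minimum $\operatorname{tr}\Sigma$, attained only at $F=\epsilon^{-2}\Sigma S^*$. Moreover $FF^*\preceq\epsilon^{-2}\Sigma\preceq(S^*S)^{-1}$.*

*Proof.* Part (i) holds because matrix inversion is decreasing and convex. In (ii), the function is strictly convex and equals the Bayes risk of the linear rule $F$. It is therefore minimized by the posterior mean.

Put $K=\Gamma^{1/2}\mathcal I\Gamma^{1/2}$. The nonzero eigenvalues of $\Sigma\mathcal I$ are those of $(I+K)^{-1}K$, so they are at most one. Hence $\Sigma\preceq\mathcal I^{-1}$ and $\Sigma\mathcal I\Sigma\preceq\Sigma$. Since $FF^*=\epsilon^{-2}\Sigma\mathcal I\Sigma$, the claim follows. ■

**Lemma B.2.** *Let Assumption 2.1(i) hold, and let $J\le N$ and $k\in\{0,2\}$. Each of the following has probability $1-O(n^{-4})$.*

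*(i) $|(E_k-E)[ff']|\le CJ^\kappa\ell n^{-1/2}\|f\|\|f'\|$ for all $f,f'\in\mathcal H_J\cup\mathcal Q_J$.*

*(ii) Let $V$ satisfy $E[|V|^p\mid X,Z]\le p!C^p$ for $p\ge2$. For all $f$ in a fixed $D$-dimensional subspace of $\mathcal H_J$ or $\mathcal Q_J$,*
$$|(E_k-E)[fV]|\le C\ell\sqrt{D/n}\,\|f\|.\tag{B.1}$$

*Proof.* Write $n_0=\lfloor n/\ell\rfloor$, and note that $N^\kappa\ell/\sqrt n\to0$.

(i) Theorem 1.6 of Tropp (2012) concerns a sum of independent centered $d_1\times d_2$ matrices of norm at most $R$, whose two variance matrices have norm at most $v$. It bounds the probability that the norm of the sum exceeds $t$ by $(d_1+d_2)\exp\{-t^2/(2v+2Rt/3)\}$. Apply it to outer products of the vectors of orthonormal basis functions. These vectors have length at most $CJ^\kappa$, so $R\le CJ^{2\kappa}$ and $v\le Cn_0J^{2\kappa}$. Take $t=CJ^\kappa\sqrt{n_0\ell}$.

(ii) If $\|f\|=1$, then $E|fV|^p\le p!C^pJ^{\kappa(p-2)}$. By Bernstein's inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 2.10), with probability at least $1-2n^{-5}$,
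$$|(E_k-E)[fV]|\le C\big(\sqrt{\ell/n_0}+J^\kappa\ell/n_0\big)\le C\ell/\sqrt n.$$
Apply this to an orthonormal basis of the subspace and use Cauchy–Schwarz. ■

Finally, we use Lemma 1 of Laurent and Massart (2000). If $Q$ is a sum of independent $\chi_1^2$ variables with weights in $[0,a]$, then for all $x>0$,
$$\Pr\big(Q>EQ+2\sqrt{ax\,EQ}+2ax\big)\le e^{-x}.\tag{B.2}$$
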